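\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{\mathcal F}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\title{$L^1$-norm Cost and Lyapunov Exponents\\ of Generic Conservative Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider $L^1$-optimal transfers with unlimited time for divergence-free drifts on closed manifolds, under a Kalman-type condition, and for mechanical systems on closed Riemannian manifolds. For a $C^\infty$-generic drift or potential, we prove that the optimal cost has zero derivative at almost every point with a positive Lyapunov exponent, however many other exponents vanish there. In the mechanical case the derivative is taken along the energy level. In particular, a generic partially hyperbolic divergence-free drift allows any transfer with arbitrarily little fuel.
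\end{abstract}

\section{Introduction}

Agrachev and Kazandjian \cite{AK} studied linear systems with a bounded control whose cost is the $L^1$-norm, that is, the fuel consumption. They proved that the finite horizon cost is robust and solved the infinite horizon problem for a hyperbolic drift. In their two non-hyperbolic examples, the infinite horizon cost is the speed of a free particle and the amplitude of a harmonic oscillator. One pays for changing a conserved quantity, and waiting does not remove this expense. Nonlinear problems with a finite horizon are treated in \cite{CCC,ABM}.

We ask which part of this expense is robust for a nonlinear conservative system. Here a transfer needs a positive amount of fuel exactly when a Lipschitz first integral separates its endpoints. This is a control version of a known property of strong chains \cite{Ea,FP,ABC}. Such integrals can only vary in directions with zero Lyapunov exponent. The question is whether they survive a generic perturbation, and it is a weak form of the quasi-ergodic problem.

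In the $C^1$ topology, generic volume-preserving systems are transitive \cite{BC,Be}. In high smoothness this is false, because invariant tori of codimension one persist \cite{CS}. For partially hyperbolic conservative systems, generic transitivity would follow from the density of accessibility conjectured by Pugh and Shub \cite{PS}. For diffeomorphisms, this density was proved in the $C^1$ topology \cite{DW}, for a one-dimensional center \cite{RRU}, and under coherence and bunching conditions on the center \cite{LZ}. Results on Arnold diffusion, such as \cite{GT} and the recent preprint \cite{Gu}, need a normally hyperbolic cylinder or a nearly integrable system.

We show that one positive exponent is enough to remove the cost in all directions, with the exception of the energy of a mechanical system. For \emph{every} drift in the two classes of Section~2, there are perturbations tending to zero in $C^\infty$ whose limit cost has this property almost everywhere on the set of chaotic orbits (Theorem~1). For a generic drift the optimal cost itself has this property (Theorem~2). No uniform hyperbolicity is needed, the neutral directions are arbitrary, and in the mechanical case only the potential is perturbed. If almost all orbits of a generic drift are chaotic, then the cost is zero in the divergence-free case. In the mechanical case it is then an explicit function of the two energies, for energies above the maximum of the potential. We obtain nothing on the set where all exponents vanish, and we do not prove transitivity.

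The proof uses entropy to find, for most chaotic points, a short orbit which starts and ends extremely close to the orbit of the point but bypasses the point itself. The two orbits form an almost closed loop. A tiny perturbation at the point opens the loop in a chosen direction, and many such loops add up to a displacement of fixed size at almost no cost. Opening a loop by a local perturbation is an idea from the theory of accessibility \cite{DW,LZ}. Our counting argument is modeled on data compression arguments \cite{OW}.

\section{Finite Horizon}

We consider the system
$$
\dot x=f(x)+\sum_{i=1}^mu_if_i(x),\qquad x\in M,\quad u\in\R^m,\quad |u|\le 1, \eqno (1)
$$
with the cost $J(u)=\int_0^T|u(t)|\,dt$, where $|\cdot|$ is the Euclidean norm. The smooth fields $f_i$ are fixed and the drift $f$ is a parameter. Its flow is denoted by $\varphi^t_f$, or simply by $\varphi^t$. Let $\mu^f_T(x,y)$ be the infimum of $J$ over the measurable controls which transfer $x$ to $y$ in time $T$. The role of the Kalman condition is played by
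$$
span\{D\varphi^{-t}f_i(\varphi^tx):\ 0\le t\le1,\ 1\le i\le m\}=T_xM,\qquad\forall\,x\in M. \eqno (2)
$$

Fix $k\in\{2,3,\ldots,\infty\}$. The space $\F$ of drifts is one of the following.

\medskip\noindent{\bf Class (D).} $M$ is a closed connected manifold of dimension $d\ge3$ with a smooth volume $\vol$ and a Riemannian distance $\dist$. The space $\F$ consists of the divergence-free $C^k$ fields which satisfy (2), with the $C^k$ topology. Condition (2) is open.

\medskip\noindent{\bf Class (M).} $M=TQ$, where $Q$ is a closed connected smooth Riemannian manifold, $\dim Q\ge2$. We write $x=(q,v)$, and the system is
$$
\dot q=v,\qquad \nabla_tv=-\nabla V(q)+u,\qquad u\in T_qQ,\quad |u|\le1.
$$
The space $\F$ is identified with the space $C^{k+1}(Q)$ of potentials $V$. We use the Liouville volume and the Sasaki distance. To get the form (1), take for $f_i$ the vertical lifts of fields $e_i$ on $Q$ such that $\sum\langle e_i,v\rangle^2=|v|^2$ for all $v$. Condition (2) holds because the fields $f_i$ and $[f,f_i]$ span $TM$. We set
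$$
H=\tfrac12|v|^2+V(q),\qquad S=\sqrt{2(H-\min V)}.
$$
Since $|\dot H|\le|v||u|\le S|u|$, the function $S$ changes by at most $J(u)$ along a trajectory.

\medskip
In both classes $\F$ is a Baire space, and \emph{generic} means belonging to a residual subset. Recurrent points of every drift are dense in $M$, by the Poincar\'e theorem. The letters $c,C$ denote positive constants which may change from line to line.

\begin{prop} Let $f\in\F$ and let $K\subset M$ be compact. There exist $c,C$ such that, for all $g\in\F$ close to $f$, all $x\in K$ and all $y$ with $\dist(\varphi_g^1x,y)\le c$,
$$
\mu^g_1(x,y)\le C\dist(\varphi_g^1x,y).
$$
\end{prop}

\noindent{\bf Proof.} Condition (2) says that the end-point map in time 1 is a submersion at $u=0$. Given $x$, restrict it to a space of smooth controls of dimension $\dim M$ on which its differential is invertible. The restriction depends continuously on $(x,g)$ in the $C^1$ topology. Hence the inverse function theorem gives a control with $\|u\|_\infty\le C\dist(\varphi^1_gx,y)$, uniformly for nearby initial points and drifts. It remains to use the compactness of $K$. $\square$

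\section{Infinite Horizon}

We set $\mu^f_\infty=\inf\limits_{T>0}\mu^f_T$. This function satisfies the triangle inequality. Given a function $\mu\ge0$ on $M\times M$, we say that $W:M\to\R$ is \emph{dominated} by $\mu$ if on every compact set
$$
W(x)-W(y)\le C\mu(x,y).
$$
The next statement uses recurrence to move backward along the drift, as in \cite{Lo}.

\begin{prop} Let $f\in\F$.
\begin{enumerate}
\item For any compact $K\subset M$ there exists $C$ such that $\mu^g_\infty(x,y)\le C\dist(x,y)$ for all $x,y\in K$ and all $g$ close to $f$.
\item $\mu^f_\infty(x,\varphi^tx)=0$ for all $x\in M$ and all $t\in\R$.
\item A function is dominated by $\mu^f_\infty$ if and only if it is a locally Lipschitz first integral of $f$. In particular, $\mu^f_\infty(\cdot,y)$ is such an integral.
\end{enumerate}
\end{prop}

\noindent{\bf Proof.} For the first statement it is enough to consider close points $x,y$. Take a recurrent point $z$ of $g$ very close to $x$, and $t>2$ such that $\varphi_g^tz$ is very close to $x$. We steer $x$ to $\varphi^1_gz$, follow the drift up to $\varphi_g^{t-1}z$, and steer this point to $y$. By Proposition~1 the cost is at most $C\dist(x,z)+C\dist(\varphi^t_gz,y)$, which gives the estimate. It follows that $\mu_\infty^g$ is locally Lipschitz in both arguments.

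The second statement is clear for $t\ge0$. For $t<0$ it holds if $x$ is recurrent, because then $\varphi^tx$ lies in the closure of the forward orbit of $x$. It extends to all $x$ by continuity.

A dominated function is locally Lipschitz and invariant by the first two statements. Conversely, let $W$ be a locally Lipschitz first integral and let $x(\cdot)$ be a solution of (1). Comparing $x(t+h)$ with $\varphi^hx(t)$, we get $|\frac d{dt}W(x(t))|\le C|u(t)|$ almost everywhere. The constant is uniform, since trajectories of bounded cost which start in a compact set stay in a compact set. $\square$

\medskip
We call the drift $f$ \emph{robust} if $\mu_\infty^g\to\mu_\infty^f$ pointwise as $g\to f$ in $\F$.

\begin{prop} The function $g\mapsto\mu_\infty^g(x,y)$ is upper semi-continuous. A generic drift is robust.
\end{prop}

\noindent{\bf Proof.} A control which transfers $x$ to $y$ for the drift $f$ transfers $x$ to a point close to $y$ for any drift close to $f$. Together with Proposition~2, this gives the semi-continuity. A semi-continuous function on a Baire space is continuous at a generic point. We apply this to a countable dense set of pairs $(x,y)$ and use the uniform Lipschitz estimate for the other pairs. $\square$

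\medskip
The set of \emph{chaotic} points of $f$ is
$$
M_+=\Big\{x\in M:\ \limsup_{t\to+\infty}\tfrac1t\ln\|D\varphi^t(x)\|>0\Big\}.
$$
We say that a locally Lipschitz function $W$ is \emph{flat on $M_+$} if, for almost every $x\in M_+$,
$$
dW(x)=0\quad\text{in class (D)},\qquad dW(x)\in\R\,dH(x)\quad\text{in class (M)}.
$$

\begin{theorem} Let $f\in\F$ be any drift. There exist $g_j\in\F$ such that the perturbations $g_j-f$ (of the potential, in class (M)) are smooth and tend to zero in $C^\infty$, the costs $\mu_\infty^{g_j}$ converge locally uniformly to a function $\mu^*$, and every function dominated by $\mu^*$ is flat on $M_+$.
\end{theorem}

The proof is given in Section~4. Note that $\mu^*$ inherits the triangle inequality and the local bound $\mu^*\le C\dist$. Moreover, $\mu^*(x,\varphi^tx)=0$ for all $t$. Hence the functions dominated by $\mu^*$ are locally Lipschitz first integrals of $f$, and each $\mu^*(\cdot,y)$ is one of them.

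\begin{theorem} If $f\in\F$ is robust, then every locally Lipschitz first integral of $f$ is flat on $M_+$. In particular, for a generic $f\in\F$ and every $y\in M$, the optimal cost $\mu^f_\infty(\cdot,y)$ is flat on $M_+$.
\end{theorem}

\noindent{\bf Proof.} For a robust drift, $\mu^*=\mu^f_\infty$. We apply Theorem~1 and Propositions~2 and~3. $\square$

\begin{corollary} In class (D), $\max\mu^*\le C\vol(M\setminus M_+)^{1/d}$, where $C$ is locally bounded as a function of $f$. For a generic drift the same bound holds for $\mu^f_\infty$.
\end{corollary}

\noindent Indeed, $W=\mu^*(\cdot,y)$ vanishes at $y$, and $|dW|$ is bounded and vanishes almost everywhere on $M_+$. The difference between $W(x)$ and the mean of $W$ is at most $C\int|dW(z)|\dist(x,z)^{1-d}\,d\vol(z)$, which gives the bound.

\medskip
Recall that a drift is partially hyperbolic if its flow has a dominated invariant splitting $E^s\oplus E^c\oplus E^u$, with $E^s\ne0$ uniformly contracted and $E^u\neq0$ uniformly expanded. This is an open condition, and it implies $M_+=M$.

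\begin{corollary} In class (D), a generic partially hyperbolic drift has $\mu^f_\infty\equiv0$ and has no non-constant Lipschitz first integral. For every $\eta>0$, the inequality $\max\mu^f_\infty<\eta$ holds on an open dense subset of the partially hyperbolic drifts.
\end{corollary}

\noindent The openness follows from Propositions~2 and~3. There is no restriction on the dimension of $E^c$, on its integrability, or on bunching.

\begin{corollary} In class (M), let $\max V\le E_0<E_1\le\infty$. Assume that almost every point of the shell $\{E_0<H<E_1\}$ is chaotic. Then for all $x,y$ in this shell
$$
\mu^*(x,y)=|S(x)-S(y)|.
$$
If the drift is robust, which is the generic case, then this is the value of $\mu^f_\infty(x,y)$.
\end{corollary}

\noindent{\bf Proof.} The lower bound follows from the estimate on $S$ in Section~2, applied to $g_j$. The shell is a product of an interval and a connected energy level. A Lipschitz function whose derivative along the levels vanishes almost everywhere is constant on each level. Hence $\mu^*(x,y)=0$ if $H(x)=H(y)$.

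Further, for every drift $g$ we have $\mu^g_\infty((q,v),(q,v'))\le|v-v'|$. Indeed, full thrust in the direction $v'-v$ during the time $h=|v-v'|$ leads to a point at distance $O(h^2)$ from $\varphi_g^h(q,v')$. By Proposition~2 the cost is at most $h+O(h^2)$, and we remove the error by subdividing the segment $[v,v']$. Now let $q$ be a minimum point of $V$ and let $e\in T_qQ$ be a unit vector. We go from $x$ to $(q,S(x)e)$, then to $(q,S(y)e)$, and then to $y$. $\square$

\section{Perturbations of the Drift}

In this section we prove Theorem~1. The drift $f$ is fixed, $n$ is a large integer, and
$$
T=n^4,\qquad r=e^{-n^2},\qquad \rho=r^4,\qquad \e=e^{-n^3/2},\qquad \delta=\e^2. \eqno (3)
$$
Thus $\e$ is smaller than any power of $\rho$, and $r$ is smaller than any power of $1/T$. Constants never depend on $n$.

\subsection{Repeated times}

Let $X=M$ in class (D), and let $X=\{H\le E\}$ with $E>\max V$ in class (M). In class (M) we also use the isometry $R(q,v)=(q,-v)$, which satisfies $R\varphi^t=\varphi^{-t}R$. In class (D) all alternatives which involve $R$ are to be omitted.

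Take a Borel partition of $X$ into at most $C\delta^{-\dim M}$ sets of diameter at most $\delta$, and intersect it with its preimage under $\varphi^T$. We get at most $e^{Cn^3}$ \emph{cells}. Choose one point in each cell, and let $z(y)$ be the chosen point in the cell of $y$. Then
$$
\dist(y,z(y))\le\delta,\qquad \dist(\varphi^Ty,\varphi^Tz(y))\le\delta. \eqno (4)
$$

Fix $t_0\in(0,1)$. We say that a time $t\in[0,T]$ is \emph{repeated} for $y$ if $\varphi^ty$ lies within distance $r$ of one of the following points:
\begin{enumerate}
\item[(a)] $\varphi^sz(y)$ or $R\varphi^sz(y)$, where $s\in[0,T]$;
\item[(b)] $\varphi^sy$ or $R\varphi^sy$, where $s\in[0,T]$ and $|s-t|\ge t_0$.
\end{enumerate}

\begin{lemma} The set of pairs $(y,t)\in(X\cap M_+)\times[0,T]$ such that $t$ is repeated for $y$ has measure $o(T)$ as $n\to\infty$.
\end{lemma}

This is the only place where the positive exponent is used. The reason is that an orbit of length $T$ carries an amount of information proportional to $n^4$, while its cell carries only $O(n^3)$. The proof is in Appendix~A.

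\subsection{Arcs, obstacles and bypasses}

We define a manifold $Z$ of pairs $\zeta=(x,e)$. To each pair we attach an arc $\gamma$ with $\gamma(0)=x$, a number $s_0>0$, and a closed set $O(\zeta)\subset M$ called the \emph{obstacle}.

\medskip\noindent{\it Class (D).} Cover $M$ by finitely many coordinate balls $\Omega$, whose closures lie in charts where $\vol$ is the Lebesgue measure. The manifold $Z$ is the disjoint union over $\Omega$ of the sets of pairs $(x,e)$, where $x\in\Omega$, $e$ is a unit vector of $\R^d$, and $e,f(x)$ are linearly independent. We set $\gamma(s)=x+se$ and $\zeta_s=(\gamma(s),e)$. We choose a continuous function $s_0(\zeta)>0$ such that $\zeta_s\in Z$ for $-s_0\le s\le2s_0$. The obstacle is the set of points of $\overline\Omega$ at Euclidean distance at most $\rho$ from the line $x+\R e$.

\medskip\noindent{\it Class (M).} Here $x=(q,v)$, $v\ne0$, and $e\in T_qQ$ is a unit vector orthogonal to $v$. We set
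$$
\gamma(s)=(q,\ v\cos s+|v|e\sin s),\qquad \zeta_s=\Big(\gamma(s),\ e\cos s-\frac v{|v|}\sin s\Big),\qquad s_0=1.
$$
The obstacle is the set of all points of $TQ$ whose base point lies at distance at most $\rho$ from $q$.

\medskip
We equip $Z$ with the product of $\vol$ and the uniform measure on the sphere of vectors $e$. The local flow $\zeta\mapsto\zeta_s$ preserves this measure, and $O(\zeta_s)=O(\zeta)$.

A \emph{bypass} of a point $x$ is a triple $(z,a,b)$, with $z\in M$ and $a,b\in[1,T]$, such that
$$
\dist(\varphi^{-a}x,z)<2\delta,\qquad \dist(\varphi^bx,\varphi^{a+b}z)<2\delta.
$$
Its \emph{track} is the union of three orbit segments:
$$
\Gamma=\varphi^{[0,a+b]}z\ \cup\ \varphi^{[-a,-t_0]}x\ \cup\ \varphi^{[t_0,b]}x.
$$
A tuple $(\zeta^1,\ldots,\zeta^j)\in Z^j$, with $\zeta^1=(x,e)$, is called \emph{good} if $x$ has a bypass such that $\Gamma$ misses $O(\zeta^1)$, and $\Gamma\cup\varphi^{[-t_0,t_0]}x$ misses $O(\zeta^2),\ldots,O(\zeta^j)$. Good tuples form an open set.

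\begin{lemma} Fix $j$, $t_0$ and a compact set $K\subset Z$. The measure of the set of tuples in $K^j$ which have $x\in M_+$ and are not good tends to zero as $n\to\infty$.
\end{lemma}

\noindent{\bf Proof.} Choose $X$ which contains the projection of $K$. We may assume that $\vol(X\cap M_+)>0$. If $(y,t)$ is uniformly distributed in $(X\cap M_+)\times[0,T]$, then $x=\varphi^ty$ is uniformly distributed in $X\cap M_+$. By Lemma~1, with probability tending to one, $t\in[1,T-1]$ and $t$ is not repeated. In this case (4) shows that $(z(y),t,T-t)$ is a bypass of $x$. Its track has length at most $CT$ and lies at distance greater than $r$ from $x$.

Consider first the obstacles $O(\zeta^i)$, $i\ge2$. We cover $\Gamma\cup\varphi^{[-t_0,t_0]}x$ by $CT/\rho$ balls of radius $\rho$ centered on this set. The set of $\zeta\in K$ whose obstacle meets a given ball has measure at most $C\rho^{d-1}$ in class (D), and at most $C\rho^{\dim Q}$ in class (M). The total is at most $CT\rho$, which tends to zero.

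Now consider $O(\zeta^1)$ in class (D). A ball of radius $\rho$ centered on $\Gamma$ meets this obstacle for a set of directions $e$ of measure at most $C(\rho/r)^{d-1}$. The total measure of the bad directions is at most
$$
CT\rho^{d-2}r^{1-d}=CTr^{3d-7}\to0.
$$

It remains to consider $O(\zeta^1)$ in class (M). Fix $y$, and let $w$ be either $y$ or $z(y)$. Let $q(t)$ and $\tilde q(s)$ be the base points of $\varphi^ty$ and $\varphi^sw$. Call $(t,s)\in[0,T]^2$ a \emph{crossing} if $\varphi^ty$ belongs to the projection of $K$, the distance from $q(t)$ to $\tilde q(s)$ is at most $\rho$, and $\varphi^ty$ is at distance greater than $r$ from both $\varphi^sw$ and $R\varphi^sw$. If $t$ is not repeated and the track meets the obstacle, then $t$ is the first coordinate of a crossing for one of the two choices of $w$.

At a crossing, the speed $|\dot q(t)|$ is bounded from below. The energies of $y$ and $w$ differ by $O(\delta)$, so the two speeds differ by $O(\rho)$. Hence, in local coordinates, the lines spanned by the two velocities form an angle of at least $cr$. Cut $[0,T]^2$ into squares with side at most $c'r$, where $c'$ is small; we need at most $CT^2/r^2$ of them. If a square contains a crossing $(t',s')$, then on this square
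$$
\big|q(t)-\tilde q(s)-q(t')+\tilde q(s')\big|\ge cr\big(|t-t'|+|s-s'|\big),
$$
because the accelerations are bounded. All crossings in the square thus satisfy $|t-t'|\le C\rho/r$. The first coordinates of all crossings form a set of measure at most $CT^2\rho/r^3=CT^2r$, which tends to zero uniformly in $y$. $\square$

\subsection{A local perturbation}

\begin{lemma} Let $\zeta\in Z$. There exist $C_1,t_*>0$, a positive continuous function $\kappa$ on $[0,s_0]$, and, for large $n$, smooth fields $p_\zeta$ such that $g=f+p_\zeta\in\F$ and the following holds with $\tau=C_1\rho$.
\begin{enumerate}
\item The $c\rho$-neighborhood of the support of $p_\zeta$ lies in $O(\zeta)$, and the perturbation tends to zero in $C^\infty$ as $n\to\infty$.
\item $\varphi^t\gamma(s)\notin O(\zeta)$ for $s\in[0,s_0]$ and $\tau\le|t|\le t_*$.
\item For $s\in[0,s_0]$, the orbits of $f$ and $g$ which start at $\varphi^{-\tau}\gamma(s)$ stay $C\e$-close during the time $2\tau$, and
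$$
\dist\Big(\varphi_g^{2\tau}\varphi^{-\tau}\gamma(s),\ \varphi^\tau\gamma\big(s+\e\kappa(s)\big)\Big)\le C\rho\e.
$$
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} We construct $p_\zeta$ so that, in local coordinates, $|p_\zeta|\le C\e/\rho$, $|Dp_\zeta|\le C\e/\rho^2$, and
$$
\int_{-\tau}^\tau p_\zeta(\varphi^t\gamma(s))\,dt=\e\kappa(s)\gamma'(s)+O(\rho\e). \eqno (5)
$$

In class (D) we use orthonormal coordinates $(\sigma,\xi)\in\R\times\R^{d-1}$ in which $\gamma(s)=(s,0)$. Let $\psi$ be a smooth radial function on $\R^{d-1}$, supported in $|\xi|\le\frac12$, with integral 1 over each line through the origin and integral 0 over $\R^{d-1}$. It exists because $d-1\ge2$. Then $\psi=\operatorname{div}\Psi$ for a smooth radial field $\Psi$ supported in the same ball. Let $\chi(\sigma)$ be a smooth function supported in $(-s_0,2s_0)$ and equal to 1 near $[0,s_0]$. The field
$$
p_\zeta=\frac\e\rho\,\chi(\sigma)\psi(\xi/\rho)\,e-\e\chi'(\sigma)\Psi(\xi/\rho)
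$$
is divergence-free. The $\xi$-coordinate of $\varphi^t\gamma(s)$ is $tf_\perp+O(t^2)$, where $f_\perp\ne0$ is the component of $f(\gamma(s))$ orthogonal to $e$. This gives the second statement, and it gives (5) with $\kappa=1/|f_\perp|$.

In class (M) we use normal coordinates $\xi$ centered at the base point of $x$. Let $\psi$ be a smooth radial function supported in $|\xi|\le\frac12$, with integral 1 over each line through the origin. We add to the potential the function
$$
P(\xi)=-\frac\e\rho\,\psi(\xi/\rho)\langle e,\xi\rangle,
$$
so that $p_\zeta$ is the vertical lift of $-\nabla P$. Let $v_s$ be the velocity at $\gamma(s)$, and let $\hat v=v_s/|v|$. The base point of $\varphi^t\gamma(s)$ is $tv_s+O(t^2)$, which gives the second statement. Up to $O(\rho\e)$, the integral of $-\nabla P$ along this curve equals
$$
\frac\e{|v|}\int_\R\Big(\psi(\lambda\hat v)\,e+\lambda\frac{d}{d\lambda}\psi(\lambda\hat v)\,\langle e,\hat v\rangle\hat v\Big)d\lambda=\frac\e{|v|}\big(e-\langle e,\hat v\rangle\hat v\big).
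$$
This is (5) with $\kappa=|v|^{-2}\cos s$.

In both classes the first statement follows from (3). By the Gronwall inequality, the two orbits in the third statement stay $C\e$-close. The difference of their endpoints is therefore the left-hand side of (5) plus $O(\rho\e+\e^2/\rho)=O(\rho\e)$. Finally,
$$
\varphi^\tau\gamma(s+\e\kappa)-\varphi^\tau\gamma(s)=\e\kappa\gamma'(s)+O(\rho\e),
$$
and the third statement follows. $\square$

\subsection{Proof of Theorem~1}

For $\zeta\in Z$ and $s\in[0,s_0]$, let $\ell(\zeta,s)$ be the Lebesgue measure of the set of $s'\in[0,s]$ such that $\gamma(s')\notin M_+$. By Proposition~2 there is a continuous function $\Lambda$ on $Z$ with the following property. For each $\zeta$, all $g$ close enough to $f$, and all small $\tau$,
$$
\mu^g_\infty(\varphi^\tau\gamma(s),\varphi^\tau\gamma(s'))\le\Lambda(\zeta)|s-s'|,\qquad s,s'\in[0,2s_0]. \eqno (6)
$$

\medskip\noindent{\it Step 1: finitely many arcs.} We claim that for almost every $(\zeta^1,\ldots,\zeta^j)\in Z^j$ and every $\eta>0$ there exists $g\in\F$, with an arbitrarily $C^\infty$-small perturbation $g-f$, such that
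$$
\mu^g_\infty(\gamma_i(0),\gamma_i(s))\le\Lambda(\zeta^i)\,\ell(\zeta^i,s)+\eta,\qquad 1\le i\le j,\quad 0\le s\le s_0(\zeta^i). \eqno (7)
$$
Here $\gamma_i$ is the arc of $\zeta^i$.

Let $B_i^n$ be the set of $s\in[0,s_0(\zeta^i)]$ such that $\gamma_i(s)\in M_+$ and the tuple formed by $\zeta^i_s$, followed by all $\zeta^l$ with $l\ne i$, is not good. The local flow on $Z$ preserves the measure. Hence Lemma~2 and the Fubini theorem show that $\sum_i|B^n_i|\to0$ in $L^1_{loc}(Z^j)$. By the Fatou lemma, almost every tuple satisfies $\liminf_n\sum_i|B_i^n|=0$ for each $t_0=\frac12,\frac13,\ldots$

Fix such a tuple and take $t_0$ smaller than all the numbers $t_*(\zeta^i)$ of Lemma~3. Let $n\to\infty$ along a sequence for which $\sum_i|B_i^n|\to0$, and set
$$
g=f+p_{\zeta^1}+\cdots+p_{\zeta^j}.
$$
Fix $i$, write $\gamma=\gamma_i$, and let $G$ be the set of $s\in[0,s_0]\setminus B^n_i$ such that $\gamma(s)\in M_+$. Take $s\in G$, set $x=\gamma(s)$, and let $(z,a,b)$ be a bypass from the definition of a good tuple. By this definition and Lemma~3, the segments
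$$
\varphi^{[\tau,b]}x,\qquad\varphi^{[0,a+b]}z,\qquad\varphi^{[-a,-\tau]}x
$$
miss all the obstacles. So they are also orbit segments of $g$, and by Proposition~2 we can move along them in both directions at zero cost. We go around the loop
$$
\varphi^\tau x\ \to\ \varphi^bx\ \to\ \varphi^{a+b}z\ \to\ z\ \to\ \varphi^{-a}x\ \to\ \varphi^{-\tau}x.
$$
Only the second and the fourth steps have to be paid for, and their cost is at most $C\delta$.

From $\varphi^{-\tau}x$ we follow the drift $g$ during the time $2\tau$. The segment $\varphi^{[-\tau,\tau]}x$ misses the other obstacles, and $\e=o(\rho)$, so only $p_{\zeta^i}$ acts on this passage. Lemma~3 and the inequality $\delta\le\rho\e$ give
$$
\mu^g_\infty\big(\varphi^\tau\gamma(s),\ \varphi^\tau\gamma(s+\e\kappa(s))\big)\le C\rho\e,\qquad s\in G. \eqno (8)
$$

Now we travel along the curve $\varphi^\tau\gamma$ from the parameter $0$ to a given parameter $\bar s\le s_0$. Choose a compact set $G'\subset G$ with $|G\setminus G'|\le\rho$. If the current parameter $s$ is in $G'$, we jump to $s+\e\kappa(s)$ and use (8). Otherwise we move to the next point of $G'\cup\{\bar s\}$ and use (6). We stop when $\bar s$ is reached or passed, and correct an overshoot at the cost $C\e$.

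There are at most $C/\e$ jumps, so their total cost is at most $C\rho$. The other moves cover disjoint intervals outside $G'$, of total length at most $\ell(\zeta^i,\bar s)+|B^n_i|+\rho$. The curve $\varphi^\tau\gamma$ is $C\rho$-close to $\gamma$. Hence
$$
\mu^g_\infty(\gamma(0),\gamma(\bar s))\le\Lambda(\zeta^i)\,\ell(\zeta^i,\bar s)+C|B^n_i|+C\rho,
$$
and (7) follows.

\medskip\noindent{\it Step 2: almost all arcs.} Take independent random points $\zeta^1,\zeta^2,\ldots$ of $Z$, with a common distribution which has a positive density. Almost surely, Step~1 applies to $(\zeta^1,\ldots,\zeta^j)$ for every $j$. Also, almost surely, for every rational $s>0$ the points $(\zeta^i,\ell(\zeta^i,s))$ with $s_0(\zeta^i)>s$ are dense in the support of their common distribution. Fix a sequence with these two properties.

We apply Step~1 with $\eta=1/j$ and choose the drifts $g_j$ so that the perturbations tend to zero in $C^\infty$. By Proposition~2 and the Arzel\`a--Ascoli theorem, a subsequence of $\mu_\infty^{g_j}$ converges locally uniformly to a function $\mu^*$. The inequality
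$$
\mu^*(\gamma(0),\gamma(s))\le\Lambda(\zeta)\,\ell(\zeta,s),\qquad 0\le s\le s_0(\zeta), \eqno (9)
$$
holds for each $\zeta=\zeta^i$. For a fixed rational $s$ and almost every $\zeta$ with $s_0(\zeta)>s$, the point $(\zeta,\ell(\zeta,s))$ lies in the support mentioned above. The left-hand side of (9) and $\Lambda$ are continuous in $\zeta$. Hence (9) holds for almost every $\zeta\in Z$, first for rational $s$ and then for all $s$.

\medskip\noindent{\it Step 3: differentiation.} By the Lebesgue density theorem on the orbits of the local flow, $\ell(\zeta,s)=o(s)$ as $s\searrow0$ for almost every $\zeta=(x,e)$ with $x\in M_+$. Let $W$ be dominated by $\mu^*$. It is differentiable almost everywhere, and (9) gives $dW(x)\gamma'(0)\ge0$ for almost every such $\zeta$. This expression is linear in $e$, so it vanishes for all $e$.

In class (D) we get $dW(x)=0$ at almost every $x\in M_+$ with $f(x)\ne0$. At almost every zero of $f$ we have $Df=0$, so the zeros of $f$ in $M_+$ form a null set. This completes the proof in class (D).

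In class (M), let $A$ and $B$ be the horizontal and the vertical parts of the gradient of $W$. We have shown that $B$ is parallel to $v$ almost everywhere on $M_+$. Since $W$ is a first integral, the set where it is differentiable is invariant. Along an orbit in this set, $dW$ satisfies the adjoint variational equation and annihilates $f$. In particular,
$$
\nabla_tB=-A,\qquad\langle A,v\rangle=\langle B,\nabla V\rangle.
$$
For almost every $x\in M_+$ we have $v\ne0$, and $B$ is parallel to $v$ at $\varphi^tx$ for almost all $t$. By continuity, $B=\lambda(t)v$ for all small $t$. Then $A=-\dot\lambda v+\lambda\nabla V$, and the second identity gives $\dot\lambda=0$. Hence $dW=\lambda\,dH$. $\square$

\section{Examples}

Let $\Sigma$ be a closed connected surface of negative curvature.

\subsection{Free particle}

Take $Q=\Sigma\times S^1$ and $V=0$. The second factor is a free particle, and its velocity $\dot\theta$ is a first integral. As in \cite{AK}, the cost of changing $\dot\theta$ is at least the size of the change. Almost every orbit is chaotic, so Corollary~3 gives potentials $V_j\to0$ in $C^\infty$ for which
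$$
\mu_\infty\big((q,v),(q',v')\big)\to\big||v|-|v'|\big|.
$$
Reversing $\dot\theta$ costs at least $2|\dot\theta|$ for $V=0$, while its cost for $V_j$ tends to zero. The same limit is obtained if $S^1$ is replaced by any closed connected Riemannian manifold.

\subsection{Partially hyperbolic systems}

Let $M$ be the product of the unit tangent bundle of $\Sigma$ and the sphere $S^2$, and let the fields $f_i$ span $TM$. Let $f$ be the sum of the geodesic field and a rotation of the sphere. Near a pole, the second factor is a harmonic oscillator. The height on the sphere is a first integral, so $\mu_\infty^f\not\equiv0$. By Corollary~2, the cost vanishes identically for a generic divergence-free drift close to $f$.

There are also metrics whose geodesic flow is partially hyperbolic and not Anosov \cite{CP}. For such a metric and any potential, all sufficiently high energy levels are partially hyperbolic. Hence, for a generic potential, $\mu^f_\infty(x,y)=|S(x)-S(y)|$ whenever both energies are large enough.

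\subsection{Invariant tori}

The restriction to $M_+$ in Theorem~2 cannot simply be dropped. Let $Q$ be the flat two-dimensional torus and let $V$ be small in $C^\infty$. By the KAM theorem in the form of \cite{Po}, there are a closed set $\mathcal D\subset S^1$ of positive measure and smooth coordinates $(\theta,\omega)$, close to $(q,v)$, such that all tori $\omega=const$ with $1\le|\omega|\le2$ and $\arg\omega\in\mathcal D$ are invariant.

Let $F$ be a non-constant Lipschitz function on $S^1$ which is locally constant outside $\mathcal D$. Let $\chi\ne0$ be a smooth function supported in $(1,\frac32)$. Orbits cannot cross the invariant tori, so $\chi(H)F(\arg\omega)$ is a Lipschitz first integral. It is not constant on the energy levels where $\chi\ne0$. Thus, for an open set of potentials, some transfers within one energy level need a positive amount of fuel.

\section{Conclusion}

For a generic drift in class (D) or (M), in any smoothness $2\le k\le\infty$, the infinite horizon $L^1$ cost is flat on the set of orbits with a positive Lyapunov exponent. When this set has full measure, we obtain the cost explicitly (above the maximum of the potential in class (M)). We have not shown that the set has positive measure for a generic drift outside the partially hyperbolic case. We also do not know whether orbits with only zero exponents can impose a positive cost within an energy level for a generic smooth potential when $\dim Q\ge3$.

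\section*{Appendix}

\subsection*{A\quad Proof of Lemma~1}

We normalize $\vol(X)=1$ and choose $L$ such that $\dist(\varphi^tx,\varphi^ty)\le e^{L|t|}\dist(x,y)$ on $X$. Let
$$
B_t(x,\eta)=\{y\in X:\ \dist(\varphi^sx,\varphi^sy)<\eta,\ 0\le s\le t\},
$$
and let $h(x)$ be the sum of the positive Lyapunov exponents at $x$, counted with multiplicity. We use the local entropy theorem of Brin and Katok \cite{BK}, combined with the Pesin formula \cite{Pe} for an absolutely continuous invariant measure of a $C^2$ flow. They give, for almost every $x\in X$,
$$
\lim_{\eta\to0}\liminf_{t\to\infty}\frac{-\ln\vol B_t(x,\eta)}t=\lim_{\eta\to0}\limsup_{t\to\infty}\frac{-\ln\vol B_t(x,\eta)}t=h(x). \eqno (10)
$$
In class (M) these theorems apply after we cut off the drift outside $X$ and regard it as a field on a closed manifold.

\medskip\noindent{\it Two reductions.} In alternative (b) we may assume that $s\le t-t_0$. Indeed, the case $s\ge t+t_0$ is the same statement for the inverse flow and the point $\varphi^Ty$. The exponents add up to zero, so the inverse flow has the same chaotic set up to measure zero.

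We may also discard the case in which $\varphi^ty$ is $r$-close to $R\varphi^sy$ with $0<t-s<3n$. In this case the point $w=\varphi^{(s+t)/2}y$ satisfies $\dist(w,Rw)\le\sigma$, where $\sigma=re^{2Ln}$. So the speed at $w$ is $O(\sigma)$. The orbit of $\varphi^ty$ then has speed $O(\sigma)$ at one of the times in $[-2n,0]\cap\sigma\mathbb Z$. Points with this property form a set of volume at most $Cn\sigma^{\dim Q-1}$, which tends to zero. From now on, repeated times are understood with these two reductions.

\medskip\noindent{\it Repeated blocks.} Cut $[0,T]$ into the blocks $I_l=[ln,(l+1)n]$, $0\le l<n^3$. A block is called repeated if it contains a repeated time. It is enough to show that, for each $\theta\in(0,1)$, the set of $y\in X\cap M_+$ with at least $\theta n^3$ repeated blocks has volume tending to zero.

Let $I_l$ contain a repeated time $t$, and let $s$ be as in (a) or (b). We claim that for all $t'\in I_l$ the point $\varphi^{t'}y$ is $Cn^{-4}$-close to
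$$
\varphi^{t'-p}z(y),\qquad R\varphi^{p-t'}z(y),\qquad\varphi^{t'-p}y\qquad\text{or}\qquad R\varphi^{p-t'}y. \eqno (11)
$$
Here the alternative and the number $p\in n^{-4}\mathbb Z$, $|p|\le3T$, do not depend on $t'$. Moreover, in the last two alternatives the time $t'-p$ or $p-t'$ belongs to $[-5n,ln]$.

Indeed, take $p=t-s$ in the alternatives without $R$, and $p=t+s$ in those with $R$. The error is at most $re^{Ln}$. In the third alternative, if $p<2n$, we replace $p$ by an integer multiple of it in $[2n,4n]$. This is possible because $p\ge t_0$, and the error becomes at most $(4n/t_0)\,re^{5Ln}$. In the fourth alternative we have $t-s\ge3n$. In both cases the earlier time lies in $[-4n,(l-1)n]$. It remains to round $p$.

\medskip\noindent{\it Typical blocks.} Up to measure zero, $X\cap M_+$ is a countable union of invariant sets
$$
Y=\{x\in X:\ h_0\le h(x)\le h_0+\alpha\},\qquad h_0>0,\quad\alpha=\theta h_0/5.
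$$
It is enough to treat one of them. Let $\beta>0$. By (10) we can fix $\eta>0$ such that
$$
\vol B_T(y,3\eta)\le e^{-(h_0-\alpha)T} \eqno (12)
$$
for all $y\in Y$ outside a set of volume $\beta+o(1)$. Let
$$
Y_n=\{x\in Y:\ \vol B_n(x,\eta/2)\ge e^{-(h_0+2\alpha)n}\}.
$$
Again by (10), $\vol(Y\setminus Y_n)\to0$. A maximal separated subset of $Y_n$ gives a cover of $Y_n$ by at most $e^{(h_0+2\alpha)n}$ sets $B_n(\cdot,\eta)$. We call it the small cover. For some constant $L'$ and large $n$, the whole of $X$ is covered by at most $e^{L'n}$ such sets. We call this the large cover.

By invariance of the volume and the Markov inequality, all $y\in Y$ outside a set of volume $o(1)$ satisfy
$$
\#\{l:\ 0\le l<n^3,\ \varphi^{ln}y\notin Y_n\}\le\alpha n^3/L'. \eqno (13)
$$
Let $Y'$ be the set of $y\in Y$ which satisfy (12) and (13) and have at least $\theta n^3$ repeated blocks. Since $\beta$ is arbitrary, it remains to prove that $\vol(Y')\to0$.

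\medskip\noindent{\it Counting.} To each $y\in Y'$ we assign a code which records:
\begin{enumerate}
\item the cell of $y$;
\item elements of the large cover which contain $\varphi^{ln}y$, for $l=-5,\ldots,-1$;
\item for each block, whether it is repeated and whether $\varphi^{ln}y\in Y_n$;
\item for each repeated block, the alternative in (11) and the number $p$;
\item for each other block, an element containing $\varphi^{ln}y$, taken from the small cover if $\varphi^{ln}y\in Y_n$ and from the large cover otherwise.
\end{enumerate}
The first four items take at most $e^{Cn^3\ln n}=e^{o(T)}$ values. Hence, by (13), the number of codes is at most
$$
\exp\big((1-\theta)(h_0+2\alpha)T+\alpha T+o(T)\big).
$$

Let $y$ and $y'$ have the same code, and let $D_l$ be the maximal distance between $\varphi^ty$ and $\varphi^ty'$ for $-5n\le t\le ln$. Then $D_0\le2\eta$. On a block which is not repeated, the distance is at most $2\eta$. On a repeated block $I_l$ it is at most $D_l+Cn^{-4}$, by (11), because $z(y)=z(y')$ and $R$ is an isometry. By induction $D_{n^3}\le2\eta+C/n$, so $y'\in B_T(y,3\eta)$ for large $n$.

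By (12), the points of $Y'$ with a given code lie in a set of volume at most $e^{-(h_0-\alpha)T}$. Therefore
$$
\vol(Y')\le\exp\big((4\alpha-\theta h_0)T+o(T)\big)=\exp\big(-\alpha T+o(T)\big)\to0.\qquad\square
$$

\end{document}
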